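\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\bm{\Sigma}}\newcommand{\bD}{\bm{\Delta}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\locs}{\mathcal{S}}\newcommand{\dom}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}\newcommand{\I}{\mathcal{I}}\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}\newcommand{\ball}{\mathbb{B}}
\newcommand{\order}{\mathcal{O}}\newcommand{\adens}{\widehat f}
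\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ent}{ent}

\title{Optimal accuracy and cost of sparse general Vecchia approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse general Vecchia (SGV) approximation of a Gaussian process observed with noise has linear cost, and its Kullback--Leibler (KL) divergence lies between those of standard and latent Vecchia. We determine how accurate SGV can be, for a Mat\'ern process of any smoothness $\nu$ at $n$ quasi-uniform locations in $d\ge2$ dimensions. With conditioning vectors of size $m$, the smallest joint KL divergence of an SGV approximation is of exact order $nm^{-1/(d-1)}$, while that of standard Vecchia is of order $n\log n$ for every $m$. The optimum is attained by a new graded SGV approximation, which costs $\order(nm)$ instead of $\order(nm^3)$ in two dimensions. Up to constants, no general Vecchia approximation is more accurate at the same cost of exact Cholesky factorization, under any ordering. We also obtain sharp rates for the distribution of the data alone, under observed and under sparse latent conditioning. For large fixed $m$ they are $n$ and $n^{d/(2\nu+d)}$, respectively.
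\end{abstract}

\section{Introduction}

Exact inference for a Gaussian process (GP) observed at $n$ locations takes $\order(n^3)$ time. The approximation of \citet{Vecchia} avoids this by letting each variable condition on at most $m$ earlier ones. With noisy data, one can condition on observations (standard Vecchia) or on values of the latent process \citep[latent Vecchia;][]{Datta}. \citet{KG} placed both in a general framework and introduced the sparse general Vecchia (SGV) approximations. They proved that SGV takes $\order(nm^3)$ time, and that its Kullback--Leibler (KL) divergence for the joint distribution of latent and observed variables lies between those of the other two methods. Their result does not say how large these divergences are, or which SGV is best. The ordering can also fail for the distribution of the data alone \citep{KG,ZB}.

The strongest subsequent guarantees concern the noise-free process. \citet{SKO} showed that $m=\order(\log^d(n/\epsilon))$ gives KL divergence at most $\epsilon$ for Green's functions of elliptic operators of integer order with Dirichlet boundary conditions, and \citet{Kang} derived consequences for inference. Their conditioning vectors need not satisfy the SGV rule. With noise, they are combined with an incomplete Cholesky factorization, whose accuracy is supported numerically \citep{SKO,NK}. Optimality results are available for a prescribed sparsity pattern \citep{SKO,KW}. The multi-resolution approximation \citep{MRA} and hierarchical Vecchia \citep{JK} do satisfy the SGV rule, and \citet[Sect.~3.4]{JK} leave the quantification of the error open. \citet{Stein} proved limitations of the low-rank special case.

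In this article, we find optimal error rates over all orderings and conditioning vectors, for Mat\'ern covariances of arbitrary smoothness without boundary conditions. The upper bounds come from an SGV approximation whose knots become gradually denser toward the boundaries of a recursive partition. Placing knots near boundaries was suggested by \citet[Sect.~2.5]{MRA}, and the recursion is related to nested dissection \citep{George} and recursive skeletonization \citep{MR}. Our contributions here are the grading and its error analysis. The lower bounds start from the separator argument used for exact elimination \citep{LRT}, and extend it to every statistically accurate approximation.

Section~\ref{sec:setting} describes the setting, Section~\ref{sec:rates} states the optimal rates, and Section~\ref{sec:graded} gives the construction. Section~\ref{sec:conc} concludes. Appendix~\ref{app:sob} collects Sobolev estimates, and Appendix~\ref{app:proofs} contains the proofs.

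\section{General Vecchia approximations of a Mat\'ern process}\label{sec:setting}

\subsection{Model and notation}

Let $d\ge2$, and let $y(\cdot)$ be a zero-mean stationary GP on $\R^d$ with Mat\'ern covariance $K$. Its spectral density is proportional to $(\kappa_0^2+|\xi|^2)^{-\alpha}$, where $\alpha=\nu+d/2$ and $\kappa_0,\nu>0$. We observe $z(s)=y(s)+\varepsilon(s)$ on a set $\locs\subset\dom=[0,1)^d$ of $n$ locations, with independent $\mathcal N(0,\tau^2)$ noise and $\tau>0$. The locations are quasi-uniform: for a fixed $C_0$, they are at least $C_0^{-1}n^{-1/d}$ apart, and each point of $\dom$ is within $C_0n^{-1/d}$ of one of them.

Positive constants $c$ (small) and $C$ (large) depend only on $d,K,\tau,C_0$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. We always assume $n\ge C$, and we write
\[
N=n^{d/(2\nu+d)}.
\]

\subsection{Review of the general Vecchia framework}

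Let $\by=(y_1,y_2,\ldots)$ list the process values on a finite superset of $\locs$ in some order. Let $\bz$ be the data and $\bx=(\by,\bz)$. With $f$ denoting true densities, a general Vecchia approximation is
\[
\adens(\bx)=\prod_i f(y_i\mid\by_{q_y(i)},\bz_{q_z(i)})\prod_{i\text{ observed}}f(z_i\mid y_i),
\]
where $q_y(i)$ and $q_z(i)$ are disjoint sets of indices smaller than $i$. Its \emph{size} is the maximum of $|q_y(i)|+|q_z(i)|$. Standard Vecchia has $q_y\equiv\emptyset$ and no added locations, and latent conditioning means $q_z\equiv\emptyset$. The approximation is an SGV if $j,k\in q_y(i)$ and $j<k$ imply $j\in q_y(k)$. We study
\[
\KL_\bx=\KL\big(f(\bx)\,\|\,\adens(\bx)\big)\qquad\text{and}\qquad
\KL_\bz=\KL\big(f(\bz)\,\|\,\adens(\bz)\big).
\]
The first is the criterion in Proposition~4 of \citet{KG}.

\subsection{Sparsity and computational cost}

Evaluating $\adens(\bz)$ involves a Cholesky factor $\bV$ of the precision matrix $\bW$ of $\adens(\by\mid\bz)$. The nonzeros of $\bW$ lie on the graph $G$ in which each set $\{i\}\cup q_y(i)$ is a clique. Given an elimination order, the filled graph is obtained by going through the vertices and joining the later neighbors of each. Let $n_j-1$ be the number of later neighbors of $j$ in the filled graph, so that column $j$ of $\bV$ has $n_j$ structural nonzeros.

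The \emph{width} of the approximation is the minimum of $\max_j(n_j-1)$ over all elimination orders. Its \emph{Cholesky cost} is the minimum of $\sum_jn_j^2$. An SGV has no fill under reverse elimination, so its width is at most its size \citep[Prop.~6]{KG}.

\section{Optimal error rates}\label{sec:rates}

\subsection{Standard Vecchia}

We begin with the benchmark against which SGV is to be compared.

\begin{prop}\label{prop:std}
Over all standard Vecchia approximations of size at most $m$, where $m\ge1$,
\[
\min\KL_\bx=\frac n2\log\frac{n^{2\nu/d}}{\min(m,n/N)}+\order(n).
\]
If $m\le cn/N$, then $\min\KL_\bz\asymp n/m$.
\end{prop}

Because $n/N=n^{2\nu/(2\nu+d)}$, the smallest joint divergence is of order $n\log n$ even for $m=n$.

\subsection{Sparse general Vecchia}

The next two propositions are the main results.

\begin{prop}\label{prop:sgv}
Let $C\le m\le cn^{1-1/d}$. Over all SGV approximations of size at most $m$,
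\[
\inf\KL_\bx\asymp n\,m^{-1/(d-1)}.
\]
The upper bound is attained with latent conditioning and no added locations, by an approximation whose likelihood can be evaluated in $\order(nm^{(2d-3)/(d-1)})$ time. The lower bound holds for every general Vecchia approximation of width at most $m$, with any added locations and with $q_z(i)$ of any size.
\end{prop}

The evaluation time excludes the one-time construction of the ordering and the conditioning vectors.

Latent Vecchia is at least as accurate as SGV for given conditioning vectors, but it can suffer from fill-in. Once this is accounted for, its advantage is at most a constant factor.

\begin{prop}\label{prop:work}
Let $C\le b\le cn^{2-3/d}$. Over all general Vecchia approximations with Cholesky cost at most $nb$,
\[
\inf\KL_\bx\asymp n\,b^{-1/(2d-3)}.
\]
The upper bound is attained by an SGV whose likelihood can be evaluated in $\order(nb)$ time.
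\end{prop}

In particular, $\KL_\bx=o(n^{1-1/d})$ requires Cholesky cost at least $cn^{3-3/d}$. Proposition~5 of \citet{KG} derived the fill-in of latent Vecchia on a grid for one ordering and one conditioning rule. Proposition~\ref{prop:work} covers all of these choices, together with every reordering of $\bW$.

\subsection{The distribution of the data}

\begin{prop}\label{prop:data}
Let $C\le m\le cn^{1-1/d}$. Over all SGV approximations with latent conditioning and size at most $m$,
\[
\inf\KL_\bz\asymp\min\Big\{N\,m^{-1/(d-1)},\ \ n^2\,m^{-(4\nu+d+1)/(d-1)}\Big\}.
\]
The upper bound is attained with no added locations. The lower bound holds for every general Vecchia approximation with latent conditioning and width at most $m$.
\end{prop}

For fixed $m\ge C$, the best SGV therefore improves on the best standard Vecchia approximation of the data distribution by a factor of at least $cn^{2\nu/(2\nu+d)}$. If $\nu>(d-1)/4$, an SGV with latent conditioning can achieve $\KL_\bz\to0$ if and only if
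\[
m\big/n^{2(d-1)/(4\nu+d+1)}\to\infty.
\]
In two dimensions, this threshold is $n^{2/5}$ for $\nu=1/2$ and $n^{2/9}$ for $\nu=3/2$.

\section{The graded SGV approximation}\label{sec:graded}

\subsection{Rescaling and levels}

Let $g=n^{1/d}$. From now on we replace $y(s)$ by $g^\nu y(s/g)$, and likewise for $z$. This changes no KL divergence. Now $\dom=[0,g)^d$, the locations have spacing of order one, and the spectral density is a fixed multiple of $(\kappa^2+|\xi|^2)^{-\alpha}$ with $\kappa=\kappa_0/g$. We write the new noise variance as
\[
\tau^2g^{2\nu}=\ell^{2\alpha},\qquad\text{so that}\qquad(g/\ell)^d\asymp N,\qquad K(s,s)\asymp\ell^{2\alpha}.
\]
The length $\ell$ is the scale below which noise dominates. It satisfies $\ell\to\infty$ and $\ell/g\to0$.

Set $\locs_0=\locs$. For $1\le k\le\log_2g$, let $\locs_k$ be a maximal $2^k$-separated subset of $\locs_{k-1}$. Every point of $\dom$ is within $C2^k$ of $\locs_k$. The \emph{level} of $s\in\locs$ is $\lambda(s)=\max\{2^k:s\in\locs_k\}$.

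\subsection{Knots for a single cube}\label{sec:knots}

Given a cube $B\subset\dom$ and a spacing function $\eta\ge1$, define the knots and the remaining locations by
\begin{equation}\label{eq:knots}
\Q(B)=\{s\in\locs\cap B:\lambda(s)\ge\eta(s)\},\qquad\A(B)=(\locs\cap B)\setminus\Q(B).
\end{equation}
Let $B$ have side $r$, and let $t(s)=\dist(s,B^c)$. The \emph{graded spacing} with parameters $(h,w)$ is
\begin{equation}\label{eq:eta}
\eta(s)=h\max\Big\{1,\frac{t(s)}{wh}\Big\}^{a},\qquad a=\frac12+\frac1{16\alpha}.
\end{equation}
The knots thus have spacing about $h$ in a boundary layer of thickness $wh$, and they thin out toward the interior. The exponent is large enough for the number of knots to be proportional to the surface area, and small enough for the knots to screen the interior from the exterior. To quantify the screening, let
\[
\bD_B=\var\big(y(\A(B))\mid y(\Q(B))\big)-\var\big(y(\A(B))\mid y(\Q(B)),y(B^c)\big).
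\]

\begin{prop}\label{prop:screen}
There is a constant $w_0$ with the following property. Let $h\ge1$, $w\ge w_0$ and $r\ge w_0h$, and assume that $w=w_0$ or $h=1$. Then, for the spacing \eqref{eq:eta}:
\begin{enumerate}
\item $|\Q(B)|\le C(r/h)^{d-1}w$.
\item $\tr\bD_B\le C(r/h)^{d-1}h^{2\alpha}w^{-2\alpha-1}$.
\item Let $B'$ be a cube disjoint from $B$ with the same $r,h,w$. Let $\T$ be a finite set with $\T\cap B=\Q(B)$ and $\T\cap B'=\Q(B')$. Then
\[
\big\|\cov\big(y(\A(B)),y(\A(B'))\mid y(\T)\big)\big\|_F^2\le C(r/h)^{d-1}h^{4\alpha}w^{-4\alpha-1}.
\]
\end{enumerate}
\end{prop}

\subsection{Ordering and conditioning}

Split $\dom$ recursively into $2^d$ equal half-open cubes. The construction has two parameters: a spacing $h\ge1$ and a side length $R\in\{g,g/2,g/4,\ldots\}$, with $L=R/h\ge w_0$. Cubes of side greater than $R$ are called \emph{large}, and cubes of side $r_j=2^{-j}R$ form generation $j\ge0$. Fix $\gamma$ with $1/(2\alpha+1)<\gamma<1/3$, which is possible because $\alpha>1$. We assign knots as follows.
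\begin{itemize}
\item A large cube of side $r$ uses the constant spacing $r/w_0$.
\item A cube of generation $j$ with $r_j\ge w_0$ uses the graded spacing with parameters
\[
h_j=\max\{1,\min(2^{-\gamma j}h,\ r_j/w_0)\},\qquad w_j=w_0\max\{1,2^{\gamma j}/h\}.
\]
These satisfy the assumptions of Proposition~\ref{prop:screen}.
\item The first generation with $r_j<w_0$ consists of the leaves, in which all locations are knots.
\end{itemize}
The spacing at a point never increases from a cube $B$ to a child $B'$, and so $\Q(B)\cap B'\subset\Q(B')$.

Each cube $B$ has an inherited set $\I(B)$. If $B$ is not a leaf, we put
\[
\T(B)=\I(B)\cup\bigcup_{B'\text{ child of }B}\Q(B').
\]
In the \emph{local} version, $\I(B)=\Q(B)$ for all $B$. The \emph{retaining} version differs only for cubes of generations $1\le j\le L$, which inherit the whole set $\T$ of their parent. In both versions, $\T(B)\cap B'=\Q(B')$ for each child $B'$.

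The knots in $\Q(\dom)$ are ordered first, and each conditions on all earlier ones. We then visit the cubes by decreasing size. At $B$, we append the new knots $\T(B)\setminus\I(B)$ by decreasing level, and each conditions on the latent values at all earlier members of $\T(B)$.

\begin{prop}\label{prop:graded}
Both versions are SGV approximations with latent conditioning and size at most $CL^{d-1}$.
\begin{enumerate}
\item The local version with $h=1$ has $\KL_\bx\le Cn/L$. Its Cholesky cost and its likelihood evaluation time are at most $CnL^{2d-3}$.
\item If $h=\ell$, or if $h<\ell$ and $R=g$, the retaining version has
\[
\KL_\bz\le C(g/h)^dL^{-1}(h/\ell)^{4\alpha}.
\]
\end{enumerate}
\end{prop}

\section{Conclusions and guidelines}\label{sec:conc}

For Mat\'ern processes with noise, the best SGV has joint KL divergence of order $nm^{-1/(d-1)}$. Among all general Vecchia approximations, SGV attains the best rate for a given cost of exact Cholesky factorization. For fixed $m$, its advantage over standard Vecchia for the data distribution is a power of $n$.

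The construction suggests spending latent conditioning on graded layers along partition boundaries. When only the likelihood is of interest, the spacing on the main boundaries should be about $\min(\ell,gm^{-1/(d-1)})$, which can be much coarser than that of the data. To go beyond Proposition~\ref{prop:work}, one must give up exact Cholesky factorization of $\bW$. Our lower bounds do not apply to incomplete or iterative methods such as those of \citet{SKO} and \citet{NK}.

The results are asymptotic, and we have not optimized the constants. The upper bounds concern graded SGV, not the nearest-neighbor rule of \citet{KG}. We have not determined the optimal $\KL_\bz$ for approximations that mix latent and observed conditioning. For them, our lower bounds apply only to $\KL_\bx$.

\appendix

\section{Review of Sobolev estimates}\label{app:sob}

Let $H$ be the reproducing kernel Hilbert space of the rescaled $K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $|\phi|_E$ be the Sobolev seminorm of order $\alpha$ on $E$, taken in the sense of Slobodeckij for noninteger $\alpha$. Then $\|\phi\|^2\asymp|\phi|_{\R^d}^2+\kappa^{2\alpha}\|\phi\|_{L^2}^2$. Write $\ball(s,\rho)$ for a ball and $p=\lceil\alpha\rceil-1<\alpha$. We use the following standard facts.

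\begin{description}
\item[S1:] For sets $E_i$ of bounded overlap, $\sum_i|\phi|_{E_i}^2\le C\|\phi\|^2$. Also, $\int|\phi|^2_{\ball(s,\rho)}\,ds\le C\rho^d\|\phi\|^2$.

\item[S2:] On a unit ball or cube $E$, there is a polynomial $P$ of degree at most $p$ with $\|\phi-P\|_{H^\alpha(E)}\le C|\phi|_E$ \citep{DS}. By scaling and Sobolev embedding, $\sup_E|\phi-P|\le C\rho^\nu|\phi|_E$ when $E$ has diameter $\rho$. In particular, $\sup|\phi|\le C\rho^\nu\|\phi\|$ if $\phi$ is supported in a ball of radius $\rho$.

\item[S3:] A smooth bump of height one and radius $\rho\le Cg$ has squared norm at most $C\rho^{-2\nu}$.

\item[S4:] If the supports of $u,v\in H$ are a positive distance apart, then $\langle u,v\rangle=\iint\Lambda(s-s')u(s)v(s')\,ds\,ds'$ with $|\Lambda(s)|\le C|s|^{-d-2\alpha}$. Here $\Lambda=0$ for integer $\alpha$. Otherwise, $\Lambda(s)$ is a fixed multiple of $\int_0^\infty e^{-\kappa^2x-|s|^2/(4x)}x^{-1-\alpha-d/2}\,dx$.

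\item[S5:] Conditioning on $y(E)$ replaces $H$ by its subspace of functions vanishing on $E$. Moreover, for $E\subset\locs$,
\[
\var(y(s)\mid z(E))=\sup\Big\{\phi(s)^2:\ \|\phi\|^2+\ell^{-2\alpha}\sum_{s'\in E}\phi(s')^2\le1\Big\}.
\]
\end{description}

\begin{lemma}\label{lem:zeros}
Let $w_0$ be sufficiently large, let $B\subset\dom$ have side $r$, and let $\eta:\R^d\to[1,4r/w_0]$ be $(1/w_0)$-Lipschitz. Define $\Q(B)$ by \eqref{eq:knots}. Then $|\Q(B)|\le C\int_B\eta^{-d}$. Further, let $\phi\in H$ vanish on $\Q(B)$, and let $\dist(s,B)\le\eta(s)$. If $\eta(s)\le\rho_0\le r$ and $\rho\ge\rho_0$, then
\begin{equation}\label{eq:sup}
\sup_{\ball(s,\rho)}|\phi|\le C(\rho/\rho_0)^p\rho^\nu|\phi|_{\ball(s,C\rho)}.
\end{equation}
If $\chi$ is supported in $\ball(s,\eta(s))$ and its derivatives of each order $k\le\lceil\alpha\rceil$ are $\order(\eta(s)^{-k})$, then
\begin{equation}\label{eq:cut}
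\|\chi\phi\|\le C|\phi|_{\ball(s,C\eta(s))}.
\end{equation}
The constants do not depend on $w_0$.
\end{lemma}

\begin{proof}
Two knots $s,s'$ are at least $c\min(\eta(s),\eta(s'))$ apart, so the count follows by comparing volumes.

Choose a cube $B^*\subset B$ of side $\varrho=\min(C_1\rho_0,r)$ within distance $\eta(s)$ of $s$. On $B^*$ we have $\eta\le C\varrho(C_1^{-1}+w_0^{-1})$. For $C_1$ and $w_0$ large, the knots are therefore $\epsilon\varrho$-dense in $B^*$, with $\epsilon$ as small as we wish. By Markov's inequality, a polynomial of degree at most $p$ is then bounded on $B^*$ by twice its maximum modulus at the knots in $B^*$.

Apply this to the polynomial from S2 on $\ball(s,C\rho)\supset B^*$, which is at most $C\rho^\nu|\phi|_{\ball(s,C\rho)}$ at those knots. Extrapolating from $B^*$ costs a factor $C(\rho/\rho_0)^p$, which gives \eqref{eq:sup}. For $\rho=\rho_0=\eta(s)$, the same argument bounds the full $H^\alpha$ norm of $\phi$ by its seminorm, after scaling the ball to unit size. Since $\kappa\eta\le C$, this gives \eqref{eq:cut}.
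\end{proof}

\section{Proofs}\label{app:proofs}

Write $\bK=K(\locs,\locs)$. We repeatedly use the following identity. If a Gaussian vector with covariance matrix $\bS$ is approximated by an ordered product of its true conditionals, with conditional variances $v_i$, then the KL divergence is
\begin{equation}\label{eq:klid}
\tfrac12\textstyle\sum_i\log v_i-\tfrac12\log|\bS|.
\end{equation}
Also, if any subset of $\locs$ is ordered by decreasing level, then S3 and S5 give
\begin{equation}\label{eq:varlow}
\var(y(s)\mid\text{earlier values})\ge c\lambda(s)^{2\nu}.
\end{equation}

\subsection{Standard Vecchia}

\begin{proof}[Proof of Proposition~\ref{prop:std}]
Let $v_s$ be the variance of $y(s)$ given its conditioning vector. By \eqref{eq:klid},
\[
2\KL_\bx=\sum_s\log v_s-\log|\bK|,\qquad
2\KL_\bz=\sum_s\log(1+\ell^{-2\alpha}v_s)-\log|\bI+\ell^{-2\alpha}\bK|.
\]
Order $\locs$ by decreasing level. The reverse of \eqref{eq:varlow} then holds as well, by \eqref{eq:sup} with $B=\dom$ and $\eta\equiv2\lambda(s)$, or by $K(s,s)\le Cg^{2\nu}$ if $\lambda(s)\ge cg$. As $|\locs_k|\le Cn2^{-kd}$, we get $\log|\bK|=\order(n)$.

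Let $\tilde m=\min(m,\ell^d)$, and note that $\ell^d\asymp n/N$. In S5, use multiples of $K(\cdot,s)$ and of a bump of radius $\ell$. They give $v_s\ge c\ell^{2\alpha}/m$ and $v_s\ge c\ell^{2\nu}$, respectively. Hence every conditioning vector satisfies
\begin{equation}\label{eq:vlow}
v_s\ge c\ell^{2\alpha}/\tilde m.
\end{equation}

We claim that the ordering by level admits conditioning vectors with
\begin{equation}\label{eq:vup}
v_s\le C\ell^{2\alpha}/k_s,\qquad k_s=\tilde m\,\lambda(s)^{-\nu d/\alpha}.
\end{equation}
If $k_s\le C$, the empty vector suffices. Otherwise, take a cube in $\dom$ that contains $s$ and has side $\rho=c\lambda(s)k_s^{1/d}\le g$. Let $E$ consist of its locations of level at least $2\lambda(s)$. These are quasi-uniform in the cube, and $ck_s\le|E|\le k_s\le m$. A polynomial of degree at most $p$ exceeds half its maximum modulus on a subcube of comparable side, so its squared maximum is at most $C$ times its mean square on $E$. With S2, we obtain
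\[
\phi(s)^2\le C\rho^{2\nu}\|\phi\|^2+Ck_s^{-1}\sum_{s'\in E}\phi(s')^2.
\]
Since $\rho^{2\nu}k_s\le\tilde m^{2\alpha/d}\le\ell^{2\alpha}$, S5 gives \eqref{eq:vup}.

Both $\sum_s\log\lambda(s)$ and $\sum_s\lambda(s)^{\nu d/\alpha}$ are $\order(n)$. Thus \eqref{eq:vlow} and \eqref{eq:vup} give the formula for $\min\KL_\bx$, as well as $\min\KL_\bz\le Cn/\tilde m$. Taking $m\ge\ell^d$ in \eqref{eq:vup} and using $\KL_\bz\ge0$ shows that $\log|\bI+\ell^{-2\alpha}\bK|\le CN$. By \eqref{eq:vlow}, we always have $\KL_\bz\ge cn/m-CN$, which completes the proof.
\end{proof}

\subsection{The optimal rates}

The lower bounds rest on three lemmas. A sparse factorization cuts the locations into small parts at the price of a low-rank term. The parts have a large common boundary, whatever their shape. Along that boundary, the true covariance has high rank.

\begin{lemma}\label{lem:sep}
For $k\ge1$, there is a set $\Z$ of vertices such that each component of $G\setminus\Z$ contains at most $k$ observed locations. If the width is at most $m$, one can take $|\Z|\le(m+1)n/k$. If the Cholesky cost is at most $nb$, one can take $|\Z|\le(n/k)^{2/3}(3nb)^{1/3}$.
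\end{lemma}

\begin{proof}
In the elimination forest, the parent of a vertex is its first later neighbor in the filled graph. Every edge joins a vertex to an ancestor, and every outside neighbor of the subtree at $j$ is a later neighbor of $j$ \citep{Liu}.

Choose a lowest vertex $j$ whose remaining subtree contains more than $k$ observed locations. Put $j$ and its later neighbors, which form a clique, into $\Z$. This separates the subtrees of the children of $j$ from each other and from the rest. Discard the subtree at $j$ and repeat while possible. The resulting $\Z$ has the required property and is a union of at most $n/k$ cliques, which gives the first bound.

For the second, make these cliques disjoint, with sizes $k_1,k_2,\ldots$. The columns of a clique of size $k_i$ contribute at least $1^2+\cdots+k_i^2\ge k_i^3/3$ to the cost. Thus $\sum_ik_i^3\le3nb$, and H\"older's inequality applies.
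\end{proof}

\begin{lemma}\label{lem:mixed}
Let $C\le h\le R\le cg$, and partition $\locs$ into parts of at most $R^d$ locations. The parts can be given signs so that there are $M\ge c(g/R)^d(R/h)^{d-1}$ cubes of side at most $6h$, with bounded overlap, each containing at least $c_0h^d$ locations of each sign. Here $c_0>0$ is a constant.
\end{lemma}

\begin{proof}
Divide $\dom$ into equal cells of side in $[h,2h]$. Each contains $\asymp h^d$ locations. Form at least $c(g/R)^d$ disjoint cubic groups of $J^d$ cells, where $J\asymp R/h$ is large enough that each group has $n_*\ge8R^d$ locations.

Give the parts independent random signs. The sum of the signs of the locations in a group has variance at most $R^dn_*$. By Chebyshev's inequality, each sign occurs at least $n_*/4$ times with probability at least $1/2$. Fix signs for which this holds in at least half of the groups, and consider one such group.

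Call a cell rich in a sign if it has at least $c_0h^d$ locations of that sign. For small $c_0$, every cell is rich in some sign, and for each sign there are at least $cJ^d$ rich cells. One possibility is that at least half of the minus-rich cells are also plus-rich. Otherwise, the plus-rich cells and their complement each make up a fixed fraction of the group. The isoperimetric inequality for the grid \citep{BL} then gives $cJ^{d-1}$ plus-rich cells adjacent to a minus-rich cell. In both cases, at least $cJ^{d-1}$ cells have a threefold enlargement with the required property.
\end{proof}

\begin{lemma}\label{lem:test}
There is a constant $h_*$ with the following property. Let $h\ge h_*$ and $\kappa h\le1/h_*$, and let $E_+,E_-$ be sets of at least $c_0h^d$ locations in a cube of side $6h$. Then there are vectors $\ba_\pm$, supported on $E_\pm$ and with entries bounded by $h^{-d}$, that annihilate all polynomials of degree at most $\lceil2\alpha\rceil$ and satisfy $\ba_+'\bK\ba_-\ge ch^{2\nu}$.
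\end{lemma}

\begin{proof}
Let $\Pi$ be this space of polynomials. If the claim fails, there is a sequence of configurations with $h\to\infty$ and $\kappa h\to0$ along which $\sup h^{-2\nu}|\ba_+'\bK\ba_-|\to0$, the supremum being over admissible vectors. Translate the cubes and shrink them by the factor $h$. Along a subsequence, the counting measures of $E_\pm$, multiplied by $h^{-d}$, converge weakly to nonzero measures $\mu_\pm$ with bounded densities.

Let $\phi_\pm$ be continuous and orthogonal to $\Pi$ in $L^2(\mu_\pm)$. Subtract from $\phi_\pm$ its discrete least-squares projection onto $\Pi$. This projection tends to zero, because the Gram matrices have nonsingular limits. The resulting values, times $h^{-d}$ and a fixed constant, are admissible vectors. Their Fourier transforms are $\order(\min\{1,|\xi|^{2\alpha}\})$. Dominated convergence in the spectral formula for $h^{-2\nu}\ba_+'\bK\ba_-$ therefore gives
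\[
\int\widehat{\phi_+\mu_+}\ \overline{\widehat{\phi_-\mu_-}}\ |\xi|^{-2\alpha}\,d\xi=0.
\]
The left side is a nonzero multiple of $\iint K_0(s-s')\phi_+(s)\phi_-(s')\,d\mu_+(s)\,d\mu_-(s')$. Here $K_0(s)=|s|^{2\nu}$, with an extra factor $\log|s|$ if $\nu$ is an integer \citep[Thms.~8.16--8.17]{Wendland}.

Hence the operator with kernel $K_0$ from $L^2(\mu_-)$ to $L^2(\mu_+)$ has finite rank, say less than $k$. So $\det[K_0(s_i-s_j')]_{i,j\le k}$ vanishes on a set of positive Lebesgue measure. This determinant is continuous, and it is real analytic on the dense open set where $s_i\ne s_j'$ for all $i,j$. That set is connected because $d\ge2$, so the determinant vanishes identically. However, by the spectral formula, the matrix of $K_0$ at distinct points is definite on the vectors annihilating $\Pi$. Its rank is therefore unbounded as points are added, a contradiction.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:sgv}--\ref{prop:data}]
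\emph{Upper bounds.} We use Proposition~\ref{prop:graded}, which is proved independently below. For Propositions~\ref{prop:sgv} and~\ref{prop:work}, take $h=1$, and let $L'=cm^{1/(d-1)}$ or $L'=cb^{1/(2d-3)}$, respectively. For Proposition~\ref{prop:data}, take $L'=cm^{1/(d-1)}$ and $h=\min(\ell,g/L')$. In each case, let $R$ be the largest available side not exceeding $L'h$, so that $L'/2<L\le L'$. The upper bounds follow, because $h\asymp\min(\ell,g/L)$ and $(g/\ell)^{4\alpha}\asymp n^2$ imply
\begin{equation}\label{eq:rate}
(g/h)^dL^{-1}(h/\ell)^{4\alpha}\asymp\min\{N/L,\ n^2L^{-(4\nu+d+1)}\}.
\end{equation}

\emph{Reduction to covariance matrices.} For $\KL_\bx$, let $\bS$ and $\widehat\bS$ be the covariance matrices of $y(\locs)$ given $\bz$ under $f$ and $\adens$. Thus $\bS=\bK-\bK(\bK+\ell^{2\alpha}\bI)^{-1}\bK$, and $\widehat\bS$ is a submatrix of $\bW^{-1}$. For $\KL_\bz$, let them be the two covariance matrices of $\bz$. Let $x_i$ be the eigenvalues of $\bS^{-1/2}\widehat\bS\bS^{-1/2}$. In both cases, using the chain rule in the first, the divergence is at least
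\begin{equation}\label{eq:eig}
\tfrac12\sum_i(x_i^{-1}-1+\log x_i)\ge c\sum_i\min\{1,(x_i-1)^2\}.
\end{equation}

Enlarge $h_*$ if necessary so that Lemma~\ref{lem:mixed} applies. Take $h=h_*$ for $\KL_\bx$, and $h_*\le h\le\ell$ for $\KL_\bz$. Let $R=Lh\le cg$ with $L\ge1$, and apply Lemma~\ref{lem:sep} with $k=R^d$. Partition $\locs$ according to the components of $G\setminus\Z$, treating locations in $\Z$ as singletons. Choose signs and $M$ cubes by Lemma~\ref{lem:mixed}. Let $\bA_\pm$ be the $n\times M$ matrices whose columns are the vectors from Lemma~\ref{lem:test}.

The distribution $\adens(\by\mid\bz)$ is Markov on $G$, and so is $\adens(\by)$ under latent conditioning. Conditioning on the vertices in $\Z$ makes the parts independent, and it changes the covariance matrix by a matrix of rank at most $|\Z|$. Independent noise changes only the diagonal. Therefore
\begin{equation}\label{eq:rank}
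\operatorname{rank}(\bA_+'\widehat\bS\bA_-)\le|\Z|.
\end{equation}

\emph{The true covariance.} By S1 and S2, $|\bA_\pm'\phi(\locs)|^2\le Ch^{2\nu}\|\phi\|^2$, which means that $\bA_\pm'\bK\bA_\pm\preceq Ch^{2\nu}\bI$. Bounded overlap also gives $\bA_\pm'\bA_\pm\preceq Ch^{-d}\bI$. Hence
\begin{equation}\label{eq:gram}
\bA_\pm'\bS\bA_\pm\preceq C\delta^{-1}h^{2\nu}\bI,
\end{equation}
where $\delta=1$ for $\KL_\bx$ and $\delta=(h/\ell)^{2\alpha}$ for $\KL_\bz$.

The matrix $\bA_+'\bS\bA_-$ has norm at most $Ch^{2\nu}$ and trace at least $cMh^{2\nu}$. For $\KL_\bz$, this holds because it equals $\bA_+'\bK\bA_-$. For $\KL_\bx$, the norm bound follows from \eqref{eq:gram}. As for the trace, Sobolev embedding and the vanishing moments give, for each column $\ba$,
\[
|\bK\ba|^2\le C\int(1+|\xi|^2)^\alpha\,|\widehat\ba(\xi)|^2\,|\xi|^{-4\alpha}\,d\xi\le C.
\]
Replacing $\bK$ by $\bS$ thus changes the trace by at most $CM\ell^{-2\alpha}=o(M)$.

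It follows that $\bA_+'\bS\bA_-$ has at least $c_1M$ singular values exceeding $c_1h^{2\nu}$, for a constant $c_1>0$. Suppose that
\begin{equation}\label{eq:small}
|\Z|\le c_1M/2.
\end{equation}
By \eqref{eq:rank} and Weyl's inequality, $\bA_+'(\bS-\widehat\bS)\bA_-$ still has $c_1M/2$ such singular values. By \eqref{eq:gram}, at least $c_1M/2$ of the $x_i$ then satisfy $|x_i-1|\ge c\delta$. So \eqref{eq:eig} is at least
\begin{equation}\label{eq:lower}
cM\delta^2\ge c(g/h)^dL^{-1}\delta^2.
\end{equation}

\emph{Choice of parameters.} We have $M\ge cnL^{d-1}/R^d$. By Lemma~\ref{lem:sep}, condition \eqref{eq:small} holds for $L=Cm^{1/(d-1)}$ if the width is at most $m$. It holds for $h=h_*$ and $L=Cb^{1/(2d-3)}$ if the cost is at most $nb$. The upper limits on $m$ and $b$ ensure that $Lh_*\le cg$, so \eqref{eq:lower} proves Propositions~\ref{prop:sgv} and~\ref{prop:work}. For Proposition~\ref{prop:data}, take $h=\min(\ell,cg/L)\ge h_*$ and use \eqref{eq:rate}.
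\end{proof}

\subsection{Screening by graded knots}

The next proof uses a weighted energy estimate in the style of \citet{Agmon}. Decomposing into local subspaces to prove screening follows \citet{KY} and \citet{SSO}. Here the operator may be nonlocal, and the spacing varies.

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
The spacing \eqref{eq:eta} is $(1/w_0)$-Lipschitz and satisfies $\eta\le\max(h,t/w)\le r/w_0$, so Lemma~\ref{lem:zeros} applies. Since $ad>1$, we have $\int_B\eta^{-d}\le CM_B$, where $M_B=(r/h)^{d-1}w$. This proves part~1.

Write $\A=\A(B)$. Let $H_\Q\subset H$ consist of the functions vanishing on $\Q(B)$, and let $H_B\subset H_\Q$ consist of those that also vanish off $B$. For $\ba\in\R^\A$, define $u=u_\ba\in H_B$ by
\[
\langle u,v\rangle=\ba'v(\A)\qquad\text{for all }v\in H_B.
\]
Constants are independent of $w_0$ until it is fixed in Step~2.

\emph{Step 1: almost orthogonality.} Take a partition of unity $\{\chi_i\}$ adapted to $\eta$ \citep[Thm.~1.4.10]{Hormander}. That is, $\chi_i\ge0$ is supported in $\ball_i=\ball(s_i,\eta_i)$ with $\eta_i=\eta(s_i)$, its derivatives of order $k$ are $\order(\eta_i^{-k})$, and the balls have bounded overlap. For large $w_0$, the enlarged balls in \eqref{eq:cut} also have bounded overlap. We keep only the balls meeting $B$, of which there are at most $CM_B$.

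Define the weight
\[
\omega=\eta^\alpha\psi,\qquad\psi=\min\Big\{1,\frac{w_0h+t}{wh}\Big\}^{\alpha+1}.
\]
It increases with $t$ and satisfies $|\nabla\log\omega|\le C/(w_0\eta)$. Also $\psi=1$ on $\A$: this is clear if $w=w_0$, and if $h=1$ then all locations with $t\le w$ are knots. Let subscripts denote values at $s_i$, and put
\[
D_{ij}=\eta_i+\eta_j+|s_i-s_j|,\qquad
\Gamma_{ij}=\frac{(\eta_i\eta_j)^{\alpha+d/2}}{D_{ij}^{\,d+2\alpha}},\qquad
\theta_{ij}=\frac{(\omega_i-\omega_j)^2}{\omega_i\omega_j}.
\]
For functions $v_i\in H$ supported in $\ball_i$,
\begin{equation}\label{eq:cs}
|\langle v_i,v_j\rangle|\le C\Gamma_{ij}\|v_i\|\|v_j\|.
\end{equation}
If $|s_i-s_j|\ge2(\eta_i+\eta_j)$, this follows from S4 and the bound $\|v_i\|_{L^1}\le C\eta_i^{\alpha+d/2}\|v_i\|$ implied by S2. Otherwise $\Gamma_{ij}\asymp1$, and it is the Cauchy--Schwarz inequality.

Suppose that $t_i\ge t_j$. We claim that $\psi_i/\psi_j\le C(D_{ij}/\eta_i)^{\alpha+1}$. If $t_j\ge wh$, the ratio is one. If $t_i\le2wh$, then $\eta_i\le2h$ and the ratio is at most $(1+|s_i-s_j|/h)^{\alpha+1}$. In the remaining case, $D_{ij}\ge t_i/2\ge w\eta_i/2$ and the ratio is at most $w^{\alpha+1}$. This proves the claim, and so
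\[
\Gamma_{ij}(1+\theta_{ij})\le C(\eta_i\eta_j)^{d/2}D_{ij}^{-d}(\eta_i/D_{ij})^{\alpha-1}.
\]
By \eqref{eq:eta}, $\eta_i\le\eta_j+h^{1-a}D_{ij}^a\le2\eta_j^{1-a}D_{ij}^a$. With $\epsilon=(1-a)(\alpha-1)>0$, we obtain for all $i,j$
\[
\Gamma_{ij}(1+\theta_{ij})\le C(\eta_i\eta_j)^{d/2}D_{ij}^{-d}\big(\min(\eta_i,\eta_j)/D_{ij}\big)^\epsilon.
\]
Apply Schur's test with weights $\eta_j^{d/2}$, using $\sum_{j:D_{ij}\le\rho}\eta_j^d\le C\rho^d$. It shows that the matrix $(\Gamma_{ij})$ has norm at most $C$. For the matrix $(\Gamma_{ij}\theta_{ij})$, the terms with $D_{ij}>w_0^{1/2}\eta_i$ contribute $\order(w_0^{-\epsilon/2})$ to the test. For the other terms, the gradient bound gives $\theta_{ij}\le C/w_0$. Hence the norm of $(\Gamma_{ij}\theta_{ij})$ tends to zero as $w_0\to\infty$, uniformly in $r,h,w$.

\emph{Step 2: a weighted estimate.} Let $u_i=\chi_iu/\omega_i$, $\tilde u=\sum_iu_i$ and $\mathcal E(\ba)^2=\sum_i\|u_i\|^2$. We have $u_i=\tilde\chi_i\tilde u$ with $\tilde\chi_i=(\chi_i/\omega_i)/\sum_j(\chi_j/\omega_j)$, where the sum is over the whole partition. Overlapping balls have comparable weights, so \eqref{eq:cut} and S1 give $\mathcal E(\ba)^2\le C\|\tilde u\|^2$.

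Expanding $u=\sum_j\omega_ju_j$ and symmetrizing, we find
\[
\|\tilde u\|^2=\Big\langle u,\sum_iu_i/\omega_i\Big\rangle-\frac12\sum_{i,j}\theta_{ij}\langle u_i,u_j\rangle.
\]
By \eqref{eq:cs} and Step~1, we can fix $w_0\ge4$ so large that the last term is absorbed into $\mathcal E(\ba)^2$. On balls meeting $\A$ we have $\omega_i\asymp\eta_i^\alpha$, and $\sup|u_i|\le C\eta_i^\nu\|u_i\|$ by S2. The definition of $u$ and the Cauchy--Schwarz inequality then give
\[
\mathcal E(\ba)^2\le C\sum_i\eta_i^{-d}\Big(\sum_{s\in\A\cap\ball_i}|a_s|\Big)^2.
\]
Each ball contains at most $C\eta_i^d$ locations. With $\mathbf e_s$ denoting unit vectors, we conclude that
\begin{equation}\label{eq:energy}
\mathcal E(\ba)\le C|\ba|,\qquad\sum_{s\in\A}\mathcal E(\mathbf e_s)^2\le CM_B.
\end{equation}

\emph{Step 3: consequences.} Let $\|\cdot\|_k$ be the Schatten norm, for $k\in\{2,4\}$. If an operator $X$ has norm at most $x$ and $\|X\|_2^2\le Jx^2$, then $\|X\|_k\le J^{1/k}x$. Define
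\[
\sigma_k=(r/h)^{(d-1)/k}h^\alpha w^{-\alpha-1/k}.
\]
The bounds claimed in parts 2 and 3 are $C\sigma_2^2$ and $C\sigma_4^4$.

Split $u=u^0+u^1$, where $u^0=\sum_{t_i\le4h}\chi_iu$. Then $u^1$ is supported in $\{t\ge3h\}$, and $|u^0|,|u^1|\le|u|$. By Step~1, $\|u^0\|\le Ch^\alpha w^{-\alpha-1}\mathcal E(\ba)$. So \eqref{eq:energy} gives, for this map into $H$,
\begin{equation}\label{eq:near}
\|\ba\mapsto u^0\|_k\le CM_B^{1/k}h^\alpha w^{-\alpha-1}\le C\sigma_k.
\end{equation}
Since $\|u_i\|_{L^2}\le C\eta_i^\alpha\|u_i\|$, we also have
\begin{equation}\label{eq:l2}
\|u/(\eta^\alpha\omega)\|_{L^2}\le C|\ba|.
\end{equation}
For $\rho\ge h$, the definitions give $\eta^\alpha\omega\le C\rho^\alpha\beta(\rho)$ on $\{t\le2\rho\}$, where
\[
\beta(\rho)=h^\alpha w^{-\alpha}\min\Big\{\frac\rho{wh},\Big(\frac\rho{wh}\Big)^{1/8}\Big\}.
\]
Here we used $\alpha(2a-1)=1/8$. As $d\ge2$ and $1/8<1/k<1$, summation over $\rho=h,2h,4h,\ldots$ yields
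\begin{equation}\label{eq:sum}
\sum_\rho(r/\rho)^{(d-1)/k}\beta(\rho)\le(r/h)^{(d-1)/k}\sum_\rho(h/\rho)^{1/k}\beta(\rho)\le C\sigma_k.
\end{equation}

\emph{Step 4: the matrix $\bD_B$.} Let $\pi$ be the orthogonal projection onto $H_B$. Define $X:H_\Q\to\R^\A$ by $X\phi=(\phi-\pi\phi)(\A)$. By S5, $\bD_B=XX^*$. We show that $\|X\|_k\le C\sigma_k$.

Let $\phi_0=\phi-\sum_{\ball_i\subset B}\chi_i\phi$. Then $\phi-\phi_0\in H_B$, $|\phi_0|\le|\phi|$, and $\phi_0$ vanishes where $t>2h$. Step~1, \eqref{eq:cut} and S1 give $\|\phi_0\|\le C\|\phi\|$. Since $X\phi=X\phi_0$,
\[
\ba'X\phi=\ba'\phi_0(\A)-\langle u^0,\phi_0\rangle-\langle u^1,\phi_0\rangle.
\]
We bound the operators defined by these three terms.

The first vanishes if $h=1$. Otherwise $w=w_0$, and \eqref{eq:sup} gives $|\phi_0(s)|\le Ch^\nu|\phi|_{\ball(s,Ch)}$ at the at most $Cr^{d-1}h$ relevant locations. These balls overlap at most $Ch^d$ times. The operator therefore has norm at most $Ch^\alpha$ and squared Hilbert--Schmidt norm at most $C(r/h)^{d-1}h^{2\alpha}$. Its Schatten norm is at most $C\sigma_k$.

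The second is covered by \eqref{eq:near}.

By S4, the third equals $\int u^1F$, where $F(s)=\int\Lambda(s-s')\phi_0(s')\,ds'$. Consider the layer $\Omega_\rho=\{\rho\le t<2\rho,\ t\ge3h\}$, which has volume at most $Cr^{d-1}\rho$. Its points are at distance at least $\rho/3$ from the support of $\phi_0$. Splitting the integral into dyadic annuli and using \eqref{eq:sup}, we get
\[
|F(s)|\le C\sum_{i\ge0}(2^i\rho)^{\nu-2\alpha}\,2^{ip}\,|\phi|_{\ball(s,C2^i\rho)},\qquad s\in\Omega_\rho.
\]
By S1 and $p<\alpha$, this implies
\[
\|F\|_{L^2(\Omega_\rho)}\le C\rho^{-\alpha}\|\phi\|,\qquad|F(s)|\le C\rho^{\nu-2\alpha}\|\phi\|.
\]
By the pointwise bound, the map $\phi\mapsto F|_{\Omega_\rho}$ has squared Hilbert--Schmidt norm at most $C(r/\rho)^{d-1}\rho^{-2\alpha}$. Its Schatten norm is thus at most $C(r/\rho)^{(d-1)/k}\rho^{-\alpha}$. By \eqref{eq:l2}, $\|u^1\|_{L^2(\Omega_\rho)}\le C\rho^\alpha\beta(\rho)|\ba|$. Summing over the layers with \eqref{eq:sum} bounds the third operator by $C\sigma_k$.

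We have shown that
\begin{equation}\label{eq:delta}
\tr\bD_B\le C\sigma_2^2,\qquad\|\bD_B\|_F\le C\sigma_4^2,
\end{equation}
which includes part~2.

\emph{Step 5: two cubes.} For $s\in\A(B)$, let $\phi_s$ be the conditional covariance function of $y(s)$ with $y(\cdot)$ given $y(\T)$. Functions in $H_B$ vanish on $\T$, so the projection of $\phi_s$ onto $H_B$ is $u_s=u_{\mathbf e_s}$. Define $\phi_{s'}$ and $v_{s'}\in H_{B'}$ in the same way for $s'\in\A(B')$. The cubes are disjoint, so $\langle u_s,\phi_{s'}\rangle=u_s(s')=0$, and similarly $\langle\phi_s,v_{s'}\rangle=0$. The required conditional covariance is therefore
\[
\langle\phi_s,\phi_{s'}\rangle=\langle\phi_s-u_s,\phi_{s'}-v_{s'}\rangle-\langle u_s,v_{s'}\rangle.
\]
The Gram matrix of the functions $\phi_s-u_s$ is at most $\bD_B$, because $\T\supset\Q(B)$. By \eqref{eq:delta}, the matrix of the first term has Frobenius norm at most $(\|\bD_B\|_F\|\bD_{B'}\|_F)^{1/2}\le C\sigma_4^2$.

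For the second term, write $\langle u,v\rangle=\langle u^0,v^0\rangle+\langle u^1,v\rangle+\langle u^0,v^1\rangle$. By \eqref{eq:near}, the first of these forms has Frobenius norm at most $C\sigma_4^2$. Let $t'$ be the distance to the complement of $B'$. The other two forms involve only pairs $(s,s')\in B\times B'$ with $|s-s'|\ge t(s)+t'(s')\ge3h$, so S4 applies. Pairs at distance in $[\rho,2\rho)$ have $t,t'\le2\rho$, and their measure is at most $Cr^{d-1}\rho^{d+1}$. By \eqref{eq:l2} for both cubes, the squared Frobenius norm of each form is at most
\[
C\sum_\rho r^{d-1}\rho^{d+1}\big(\rho^\alpha\beta(\rho)\big)^4\rho^{-2d-4\alpha}
=C\sum_\rho(r/\rho)^{d-1}\beta(\rho)^4\le C\sigma_4^4,
\]
where the last step uses \eqref{eq:sum}. This proves part~3.
\end{proof}

\subsection{The graded approximation}

\begin{proof}[Proof of Proposition~\ref{prop:graded}]
\emph{Structure and cost.} By induction down the tree, each member of $\T(B)$ conditions on all earlier members of $\T(B)$. Indeed, $\I(B)$ is contained in the set $\T$ of the parent, and the new knots condition on all earlier members by definition. This gives the SGV property.

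The parameters satisfy
\begin{equation}\label{eq:ratio}
h_j/w_j\le2^{-\gamma j}h.
\end{equation}
Large cubes and leaves have boundedly many knots. By Proposition~\ref{prop:screen}, the number of knots of any other cube of generation $j$ is at most
\[
C(r_j/h_j)^{d-1}w_j\le C\big(2^{-(1-\gamma)j}L\big)^{d-1}+C.
\]
Summing over at most $L+2$ generations shows that $|\T(B)|\le CL^{d-1}$ in both versions.

One Cholesky factorization of the covariance matrix on $\T(B)$ yields the conditionals of all new knots at $B$. There is no fill, so forming and factoring $\bW$ takes $\order(\sum_jn_j^2)$ operations. The likelihood then requires only sparse products and a triangular solve \citep[Prop.~2]{KG}. The Cholesky cost and the total time are thus $\order(\sum_B|\T(B)|^3)$. For the local version with $h=1$, we have $R=L$, and this sum is at most
\[
C\sum_{j\ge0}\frac n{r_j^d}\big(r_j^{d-1}2^{\gamma j}\big)^3
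=CnL^{2d-3}\sum_{j\ge0}2^{-(2d-3-3\gamma)j}\le CnL^{2d-3}.
\]
The large cubes are covered by the term $j=0$, and the series converges because $\gamma<1/3$.

\emph{Decomposition of the error.} Let $\bxi=\by$ in part~1 and $\bxi=\bz$ in part~2. Because $\adens(\bz\mid\by)$ is exact, $\KL_\bx$ equals the divergence for $\by$. Let $\bxi_B$ be the subvector in $B$. In conditional densities of $\by$, we omit the entries being conditioned on. With products over the children $B'$ of $B$ and expectations under $f$, define
\begin{align*}
\mathcal R_B&=\E\KL\Big(f(\bxi_B\mid y(\I(B)))\,\Big\|\,\adens(\bxi_B\mid y(\I(B)))\Big),\\
e_B&=\E\KL\Big(f(\bxi_B\mid y(\T(B)))\,\Big\|\,\prod_{B'}f(\bxi_{B'}\mid y(\I(B')))\Big).
\end{align*}
We have $\mathcal R_B=0$ for leaves. Under $\adens$, the new knots at $B$ have their true distribution given $y(\I(B))$. Given $y(\T(B))$, the subtrees of the children are independent and depend only on their inherited sets. The chain rule and the data-processing inequality hence give $\mathcal R_B\le e_B+\sum_{B'}\mathcal R_{B'}$.

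Let $\T_0$ be the union of the knot sets of generation $0$. The same argument at the top shows that the total divergence is at most
\begin{equation}\label{eq:total}
\KL\big(f(y(\T_0))\,\|\,\adens(y(\T_0))\big)+e_*+\sum_Be_B.
\end{equation}
The sum is over the cubes that are neither large nor leaves. The term $e_*$ is defined like $e_\dom$, with $\T_0$ in place of $\T(\dom)$ and with the cubes of generation $0$ as children. If $R=g$, the first two terms vanish.

\emph{The first term.} Let $R<g$. We claim that each $s\in\T_0$ has variance at most $C\lambda(s)^{2\nu}$ given its conditioning vector. For $s\in\Q(\dom)$, this follows from $\lambda(s)\ge g/w_0$. Otherwise, $s$ is a new knot of a large cube. It lies in a child $B'$, with side $r'$ and spacing $\eta'$, and $\eta'(s)\le\lambda(s)<2r'/w_0$. It conditions on all knots of $B'$ for the spacing $\max(\eta',2\lambda(s))$, so \eqref{eq:sup} and S5 give the claim. Evaluating the determinant in \eqref{eq:klid} by decreasing level and using \eqref{eq:varlow}, we bound the first term of \eqref{eq:total} by
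\begin{equation}\label{eq:top}
C|\T_0|\le C(g/h)^dL^{-1}.
\end{equation}

\emph{Local steps.} Suppose that the children of $B$ have $\I(B')=\Q(B')$. In terms of differential entropies,
\begin{align*}
e_B&=\sum_{B'}\ent(\bxi_{B'}\mid y(\Q(B')))-\ent(\bxi_B\mid y(\T(B)))\\
&\le\sum_{B'}\Big[\ent(\bxi_{B'}\mid y(\Q(B')))-\ent(\bxi_{B'}\mid y(\Q(B')),y(B'^c))\Big],
\end{align*}
by the chain rule and because conditioning reduces entropy. Each summand equals $\frac12\log|\bI+\bM^{-1}\bD_{B'}|\le\frac12\tr(\bM^{-1}\bD_{B'})$, where $\bM$ is the covariance matrix of $\bxi$ on $\A(B')$ given $y(\Q(B'))$ and $y(B'^c)$.

For $\bxi=\bz$, we have $\bM\succeq\ell^{2\alpha}\bI$. For $\bxi=\by$ and $h=1$, we have $\bM\succeq c\bI$ by S5. Indeed, any vector $\ba$ on $\A(B')$ is interpolated by a sum of disjoint bumps of fixed radius, which lies in $H_{B'}$ and has norm at most $C|\ba|$. Thus
\begin{equation}\label{eq:local}
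e_B\le C\sum_{B'}\tr\bD_{B'}\ \text{ in part 1},\qquad
e_B\le\ell^{-2\alpha}\sum_{B'}\tr\bD_{B'}\ \text{ in part 2}.
\end{equation}
The same bounds hold for $e_*$. In either version, $e_B=0$ if the children are leaves.

\emph{Part 1.} By \eqref{eq:total}--\eqref{eq:local} and Proposition~\ref{prop:screen},
\[
\KL_\bx\le\frac{Cn}L+C\sum_{j\ge0}\frac n{r_j}\,2^{-\gamma(2\alpha+1)j}\le\frac{Cn}L,
\]
because $\gamma(2\alpha+1)>1$.

\emph{Part 2.} Suppose that the children of $B$ belong to a generation $1\le j\le L$. Then $e_B$ compares two normal distributions with the same mean, and one covariance matrix is the block-diagonal part of the other. Both matrices are at least $\ell^{2\alpha}\bI$. By Taylor's formula for the log-determinant, $e_B$ is at most $\ell^{-4\alpha}/4$ times the squared Frobenius norm of their difference. By part~3 of Proposition~\ref{prop:screen} and \eqref{eq:ratio}, these terms add up to at most
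\[
C\sum_{j\ge1}\frac{g^d}{r_j}\,\frac{(2^{-\gamma j}h)^{4\alpha-d+1}}{\ell^{4\alpha}}
\le C(g/h)^dL^{-1}(h/\ell)^{4\alpha},
\]
because $\gamma(4\alpha-d+1)>\gamma(2\alpha+1)>1$.

If $h<\ell$ and $R=g$, there are no other terms, since $L>g/\ell$ exceeds the number of generations. It remains to consider $h=\ell$, for which the claimed bound is $CN/L$. By \eqref{eq:top}, \eqref{eq:local} and Proposition~\ref{prop:screen}, the first two terms of \eqref{eq:total} are at most $CN/L$. By \eqref{eq:local} and $h_j\le r_j$, the generations $j>L$ contribute at most
\[
C\sum_{j>L}\frac{g^d}{r_j}\,\frac{h_j^{2\nu+1}}{\ell^{2\alpha}}
\le C\sum_{j>L}\frac{g^dr_j^{2\nu}}{\ell^{2\alpha}}
\le CN(L2^{-L})^{2\nu}\le\frac{CN}L.\qedhere
\]
\end{proof}

\end{document}
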